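# Data Collection with Restarting: The Exact Order of the Probability of Nearly Invalid Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the restarting scheme of Lee and Kim returns a nearly singular data matrix. A deterministic discrete-time linear system with $n$ states and $m$ inputs is run $N$ times from one fixed state, for $L$ steps each, under Gaussian excitation. We assume that such episodes can produce nonsingular data and that $N\ge n+m-1$. With the system, $N$ and $L$ fixed, we prove that the smallest eigenvalue of the data matrix is at most $\varepsilon^2$ with probability of exact order $\varepsilon^\alpha\log^\theta(1/\varepsilon)$ as $\varepsilon\to0$. Both $\alpha$ and $\theta\in\{0,1\}$ are given in closed form through an equation between triangular numbers. For $N\ge n+m$, independent samples with the same marginals have exponent $\alpha+\gamma$. The loss $\gamma\ge0$ does not decrease with $N$, and it is positive whenever the system restarts from rest. Finally, we determine which moments of the inverse data matrix are finite.

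## I. Introduction

Data-driven control replaces the model of a plant by matrices formed from its trajectories. In the linear matrix inequality (LMI) and dynamic programming methods of Lee and Kim [1], the central object is the second-moment matrix $S$ of the state-input samples. The data are called valid when $S\succ0$. For the case where the initial state cannot be chosen, they restart the plant $N$ times from the same state and inject Gaussian inputs. They show that, for controllable plants, $S$ has a positive definite limit almost surely as $N\to\infty$.

At finite $N$, validity has probability zero or one. What remains random is the margin $\lambda_{\min}(S)$, which matters because the design methods in effect invert $S$. We ask how likely a restarted experiment is to miss a small margin, and whether the dependence among the samples of an episode makes this more likely.

**Related works:** One line of work concerns the rank of the data. Persistent excitation gives full rank for one trajectory [2] and for several [3], and a quantitative version appears in [4]. Van Waarde [5] showed that $n+m$ samples of one trajectory of a controllable system suffice, almost surely so under Gaussian inputs.

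A second line bounds the lower tail of $\lambda_{\min}(S)$. High-probability bounds for linear dynamics were obtained in [6], [7], and the role of the controllability index was identified in [8]. The closest work is that of Tu, Frostig and Soltanolkotabi [9]. They show that least squares attains the error rate of independent samples once the number of trajectories is of the order of the dimension. For autoregressions, inverse moments are known to be finite when the record is long enough [10], [11]. These results give sufficient conditions and do not identify the tail exponent.

More is known for independent samples. The smallest singular value of a $d\times M$ standard Gaussian matrix has tail exponent $M-d+1$ [12], and [13] determines the exponent up to a constant factor under a small-ball assumption. That sublevel volumes of analytic functions behave like a power times a power of a logarithm is classical [14], but the exponents must be found case by case. A recent example, for products of Gaussian matrices, is [15].

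**Contribution:** Suppose that episodes of length $L$ can produce valid data (Assumption 1) and that $N\ge n+m-1$. We prove that, as $\varepsilon\to0$,
$$\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]\asymp\varepsilon^{\alpha}\log^\theta(1/\varepsilon),\qquad \alpha=N(L-\nu)-\mu+1-\gamma. \tag{1}$$
The integers $\nu$ and $\mu$ are determined by the system and the restart state. For restarts from rest, they are the largest controllability index and its multiplicity. The correction $\gamma$ solves
$$\phi(L-\gamma)=\phi(\nu)+\phi(L-\nu),$$
where $\phi$ is the piecewise linear interpolation of the triangular numbers. We have $\theta=1$ if $\gamma$ is a positive integer, and $\theta=0$ otherwise.

For $N\ge n+m$, we show that independent samples obey (1) with $\gamma$ and the logarithm removed. Thus the equivalence between many trajectories and independent samples found in [9] does not extend to the extreme tail. The bound $N\ge n+m-1$ cannot be lowered in general. We do not determine the tail for smaller $N$, and our constants are not explicit.

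**Notation:** $\|\cdot\|$: Euclidean or spectral norm; $|\cdot|$: largest absolute value of an entry or coefficient; $\sigma_j(\cdot)$: $j$th largest singular value, taken as zero beyond the size of the matrix; $\operatorname{rem}(y,h)$: entrywise remainder of $y$ on division by the monic polynomial $h$; $\operatorname{vol}$: Lebesgue measure. Polynomials are identified with their coefficient vectors, and monic polynomials of degree $t$ with points of $\mathbb R^t$. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters $(A,B,K,z,U,L,N)$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Problem formulation and preliminaries

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kx(k)+\zeta(k),\qquad x(0)=z, \tag{2}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and the $\zeta(k)\sim\mathcal N(0,U)$ are independent with $U\succ0$. The gain $K$ is arbitrary, and no stability is assumed. Let $d=n+m$. As in [1], we use the augmented state and system matrix:
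$$v(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\quad A_K=\begin{bmatrix}A&B\\KA&KB\end{bmatrix},\quad E=\begin{bmatrix}0\\I\end{bmatrix},\quad \bar z=\begin{bmatrix}z\\Kz\end{bmatrix}.$$
Then
$$v(k)=A_K^k\bar z+\sum_{l=0}^kA_K^lE\,\zeta(k-l). \tag{3}$$

Let $\mathcal W_t$ be the span of the columns of $A_K^k[\bar z\ \ E]$ for $0\le k<t$, and let $w_t=\dim\mathcal W_t$. By (3), $\mathcal W_t$ is the span of all possible values of $v(0),\dots,v(t-1)$, so it does not depend on $K$. Episodes of length $L$ cannot give valid data without the following condition.

**Assumption 1.** $\mathcal W_L=\mathbb R^d$.

It holds for every $z$ if $(A,B)$ is controllable and $L\ge n+1$. We assume it throughout, except in Proposition 1.

**Problem 1.** Let $S$ be the data matrix of $N$ independent episodes of length $L$. Find the order of $\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]$ as $\varepsilon\to0$.

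**Definition 1 (Excitation delay).** The excitation delay $\nu$ is the largest $t\ge0$ such that $\operatorname{im}(A_K^tE)\not\subset\mathcal W_t$. We set
$$q=L-\nu,\qquad w=w_\nu,\qquad \mu=d-w.$$

In words, $\nu$ is the last time $t$ at which the inputs can change $v(t)$ modulo $\mathcal W_t$. It too is independent of $K$. Assumption 1 gives $q\ge1$. The spaces $\mathcal W_t$ increase strictly until they become constant, so $\nu\le w\le d-1$. If $z=0$, then $\nu$ is the largest controllability index of $(A,B)$, and $\mu$ is the number of indices equal to it.

**Definition 2 (Exponents).** Let $\phi(k)=k(k+1)/2$ for integers $k\ge0$, extended linearly between consecutive integers. Define $\Omega,\beta,\gamma,\alpha$ by
$$\Omega=\phi(\nu)+\phi(q)=\phi(\beta),\qquad \gamma=L-\beta,\qquad \alpha=Nq-\mu+1-\gamma. \tag{4}$$
Let $\theta=1$ if $\gamma$ is a positive integer and $\theta=0$ otherwise. Write $\ell(\varepsilon)=\log^\theta(e+1/\varepsilon)$.

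Since $\phi(L)=\Omega+\nu q$, we have $0\le\gamma\le\min\{\nu,q\}$, and $\gamma>0$ exactly when $\nu\ge1$.

It is convenient to encode an episode by polynomials. For $p\in\mathbb R^d$, let
$$f_{p,k}=p^TA_K^k\bar z,\qquad b_{p,k}=p^TA_K^kE,\qquad f_p=\sum_{k<L}f_{p,k}s^k,\qquad b_p=\sum_{k<L}b_{p,k}s^k.$$
Write $\zeta=\sum_{k<L}\zeta(k)s^k$, and let $T_p$ be the $L\times mL$ matrix of the map $\zeta\mapsto\operatorname{rem}(b_p\zeta,s^L)$. Then (3) becomes
$$y_p(\zeta):=\sum_{k<L}p^Tv(k)s^k=f_p+T_p\zeta. \tag{5}$$
Note that $p\perp\mathcal W_t$ if and only if $f_{p,k}$ and $b_{p,k}$ vanish for all $k<t$.

Our first lemma shows that a direction in which the data can be small must be reached by the input within $\nu$ steps.

**Lemma 1.** Let $R\ge2$, $\varepsilon>0$ and $1/2\le\|p\|\le2$. Suppose that
$$|f_{p,t}|\le2\varepsilon+mLR\max_{k\le t}|b_{p,k}|,\qquad 0\le t<L. \tag{6}$$
Then $\max_{k\le\nu}|b_{p,k}|+\varepsilon\ge R^{-C}$.

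*Proof.* Let $M_t=\max_{k\le t}\max\{|f_{p,k}|,|b_{p,k}|\}$. By (6),
$$M_\nu\le CR\Big(\max_{k\le\nu}|b_{p,k}|+\varepsilon\Big).$$
For $t>\nu$, the inclusion $\operatorname{im}(A_K^tE)\subset\mathcal W_t$ gives $|b_{p,t}|\le CM_{t-1}$. Hence $M_t\le CR(M_{t-1}+\varepsilon)$ by (6). Finally, Assumption 1 gives $M_{L-1}\ge c\|p\|$. Combining these inequalities proves the claim. ∎

## III. Data collection

The scheme under study is the following.

> **Algorithm 1** Off-policy data collection with restarting [1]
>
> 1. For $i=1,\dots,N$, run (2) from $z$ for $L$ steps with a fresh excitation $\zeta_i$. Denote the samples by $v(k;i)$.
> 2. Return
> $$S=\frac1N\sum_{i=1}^N\sum_{k=0}^{L-1}v(k;i)v(k;i)^T,\qquad H=\frac1N\sum_{i=1}^N\sum_{k=0}^{L-1}v(k;i)x(k+1;i)^T.$$

Algorithm 5 of [1] is the case $K=0$, $L=n$, while the sum analyzed in [1, Theorem 1] has $L=n+1$.

Let $D\in\mathbb R^{d\times NL}$ have the samples as its columns. It is an affine function of $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$. With $\sigma(D)=\min_{\|p\|=1}\|p^TD\|$, we have $\lambda_{\min}(S)=\sigma(D)^2/N$.

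We first settle exact validity. The next result extends the single-trajectory count of [5] to restarts. Its perturbation argument goes back to Flanders [16].

**Proposition 1 (Data validity).** For all $N,L\ge1$, almost surely $\operatorname{rank}S=\min\{NL,w_L\}$.

*Proof.* Let $D_t$ consist of the samples with $k<t$, and let $r_t$ be its maximal rank over $\boldsymbol\zeta$. All these maxima are attained outside a proper algebraic set. Fix $\boldsymbol\zeta$ outside that set.

Suppose $r_{t+1}<r_t+N$. Then $D_{t+1}a=0$ for a vector $a=(a_{k,i})$ with $a_{t,i}\ne0$ for some $i$. Let $p^TD_{t+1}=0$, and let $\dot D$ be any directional derivative of $D_{t+1}$. We claim that $p^T\dot Da=0$. Otherwise $\dot Da\notin\operatorname{im}D_{t+1}$. For small $\tau\ne0$, the range of $D_{t+1}+\tau\dot D$ contains both $\dot Da$ and a small perturbation of a basis of $\operatorname{im}D_{t+1}$, which contradicts maximality.

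Varying $\zeta_i(j)$ therefore gives $\sum_{k=j}^ta_{k,i}b_{p,k-j}=0$. Taking $j=t,t-1,\dots,0$ yields $b_{p,0}=\dots=b_{p,t}=0$, and then (3) yields $f_{p,0}=\dots=f_{p,t}=0$. Thus $p\perp\mathcal W_{t+1}$, and $r_{t+1}=w_{t+1}$.

Let $t\le L$ be the last index with $r_t=w_t$. By the above, $r_L=w_t+N(L-t)$. The sequence $w_j$ is concave, because $A_K$ maps $\mathcal W_j/\mathcal W_{j-1}$ onto $\mathcal W_{j+1}/\mathcal W_j$. Hence $w_t+N(L-t)\ge\min\{NL,w_L\}$. The bound $r_L\le\min\{NL,w_L\}$ is immediate. ∎

## IV. Approximate factors of $s^L$

The product $b_p\zeta$ can be small modulo $s^L$ when its factors are close to a factorization of $s^L$. This section measures the set of such factorizations, which is the source of $\gamma$.

Let $\mathcal F(\tau)$ be the set of pairs $(h,g)$ of real monic polynomials, of degrees $\nu$ and $q$, with $|hg-s^L|\le\tau$. Let $\mathcal H(\tau)$ be its projection onto $h$. For $\tau\le1$, the roots of $hg$ have modulus at most $2\tau^{1/L}$. Hence $\mathcal F(\tau)$ is compact and shrinks to $(s^\nu,s^q)$ as $\tau\to0$.

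**Lemma 2 (Volume of approximate factorizations).** For $0<\tau\le1$,
$$\operatorname{vol}\mathcal F(\tau)\asymp\tau^\beta\ell(\tau).$$

*Proof.* If $\nu=0$, the set is a cube and $\beta=L$. Assume $\nu\ge1$, so that $1\le\beta<L$. Write
$$hg=s^L+a_1s^{L-1}+\dots+a_L,\qquad r(h,g)=\max_k|a_k|^{1/k}.$$
Let $\Delta_\rho$ multiply all roots of $h$ and $g$ by $\rho>0$. This linear map multiplies $a_k$ by $\rho^k$, $r$ by $\rho$, and volume by $\rho^\Omega$. Let $\Sigma$ be the compact shell $\{1/2\le r\le1\}$.

*Step 1: transversality.* Let $1\le j\le L$. We show that $(a_1,\dots,a_j)$ is a submersion at every point of $\Sigma$ where it vanishes.

At such a point, let $\lambda_1,\dots,\lambda_t$ be the distinct nonzero complex roots of $hg$, with multiplicities $m_i$. There is at least one, since $r>0$. Newton's identities give $\sum_im_i\lambda_i^k=0$ for $k=1,\dots,j$. If $t\le j$, the first $t$ equations form a nonsingular Vandermonde system, which is impossible. Thus $t>j$, and
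$$\deg\gcd(h,g)=L-\deg\operatorname{lcm}(h,g)\le L-t<L-j.$$
The range of the differential $(\dot h,\dot g)\mapsto\dot hg+h\dot g$ consists of all multiples of $\gcd(h,g)$ of degree less than $L$. It therefore contains a monic polynomial of each degree $L-j,\dots,L-1$, as required.

*Step 2: the shell.* For $0\le j\le L$ and $0<\delta_1\le\dots\le\delta_j$, we claim that
$$\operatorname{vol}\{(h,g)\in\Sigma:\ |a_k|\le\delta_k\text{ for }k\le j\}\le C\delta_1\cdots\delta_j. \tag{7}$$
The case $j=0$ is clear. For $j\ge1$, Step 1 lets us cover $\Sigma\cap\{a_1=\dots=a_j=0\}$ by finitely many bounded open charts in which $a_1,\dots,a_j$ are coordinates and the Jacobian is bounded away from zero. By compactness, these charts cover $\Sigma\cap\{\max_{k\le j}|a_k|\le\eta\}$ for some $\eta>0$. This proves (7) when $\delta_j\le\eta$. When $\delta_j>\eta$, it follows from the case $j-1$.

*Step 3: upper bound.* Taking $\delta_k=\tau\rho^{-k}$ in (7) gives, for $\rho\le1$ and every $0\le j\le L$,
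$$\operatorname{vol}(\mathcal F(\tau)\cap\Delta_\rho\Sigma)\le C\tau^j\rho^{\Omega-\phi(j)}. \tag{8}$$
The shells with $\rho=1,\frac12,\frac14,\dots$ cover $\mathcal F(\tau)$ except for one point. Let $J=\lfloor\beta\rfloor$ and $\rho_*=\tau^{1/(J+1)}$. Note that $\Omega-\phi(J)=(\beta-J)(J+1)$.

If $\beta$ is not an integer, use $j=J$ for $\rho\le\rho_*$ and $j=J+1$ for $\rho>\rho_*$. Both geometric sums are at most $C\tau^\beta$.

If $\beta=J$, use $j=J-1$ for $\rho\le\tau^{1/J}$, which gives a total of at most $C\tau^J$. Use $j=J$ on the remaining shells. There are at most $C\ell(\tau)$ of them, and each contributes at most $C\tau^J$.

*Step 4: lower bound.* For $\tau^{1/J}\le\rho\le\rho_*$, consider the box $\mathcal Q_\rho$ of coefficient vectors with
$$|a_k|\le\tau\ \ (k\le J),\qquad |a_k|\le\rho^k\ \ (J<k<L),\qquad -\rho^L\le a_L<-(\rho/2)^L.$$
Its volume is at least $c\tau^J\rho^{\phi(L)-\phi(J)}$. Each corresponding polynomial is negative at $0$. It therefore has a real root, and hence real monic factors of every degree. So the multiplication map sends the preimage of $\mathcal Q_\rho$ onto $\mathcal Q_\rho$.

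This preimage lies in $\mathcal F(\tau)\cap\{r\le\rho\}$. By scaling, the Jacobian of the multiplication map is at most $C\rho^{\phi(L)-\Omega}$ in absolute value there. By the area formula, the preimage has volume at least $c\tau^J\rho^{\Omega-\phi(J)}$.

The choice $\rho=\rho_*$ gives $c\tau^\beta$. If $\beta=J$, use all $\rho=2^{-i}\rho_*\ge\tau^{1/J}$ with $i\ge0$. These give at least $c\ell(\tau)$ disjoint boxes, each contributing $c\tau^\beta$. ∎

Next, let $\mathcal P(\tau)$ be the set of $p$ with $\|p\|\le2$ for which some $h\in\mathcal H(\tau)$ satisfies $|\operatorname{rem}([f_p\ \ b_p],h)|\le\tau$.

**Lemma 3.** There is $\tau_0\in(0,1]$ such that, for $0<\tau\le\tau_0$,
$$\operatorname{vol}\mathcal H(\tau)\ge c\tau^{\nu-\gamma}\ell(\tau),\qquad \operatorname{vol}\mathcal P(\tau)\le C\tau^{w-\gamma}\ell(\tau).$$
For $\nu=0$, the single point $\mathcal H(\tau)$ is given volume one.

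*Proof.* For fixed $h$, the map $g\mapsto(a_1,\dots,a_q)$ is affine with a unit triangular linear part. Each fiber of $\mathcal F(\tau)$ over $h$ thus has volume at most $(2\tau)^q$. Lemma 2 and the identity $\beta-q=\nu-\gamma$ give the first bound.

For the second, choose a maximal subset $\{h^j\}$ of $\mathcal H(\tau)$ with $|h^i-h^j|>\tau$ for $i\ne j$, and choose $g^j$ with $(h^j,g^j)\in\mathcal F(\tau)$. The cubes of side $\tau$ centered at these pairs are disjoint and lie in $\mathcal F(C\tau)$. By Lemma 2, there are at most $C\tau^{-\gamma}\ell(\tau)$ of them.

The linear map $\mathcal L_h:p\mapsto\operatorname{rem}([f_p\ \ b_p],h)$ depends polynomially on $h$. At $h=s^\nu$ its kernel is $\mathcal W_\nu^\perp$, so its rank is $w$. For small $\tau$, each $\mathcal L_{h^j}$ therefore has $w$ singular values at least $c$. Hence the set $\{\|p\|\le2:|\mathcal L_{h^j}p|\le C\tau\}$ has volume at most $C\tau^w$. These sets cover $\mathcal P(\tau)$. ∎

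The last lemma extracts an approximate factor from a matrix $T_p$ that nearly has rank $q$.

**Lemma 4 (Approximate common factor).** There is a constant $C_1$ with the following property. Let $\Lambda\ge2$, $\|p\|\le2$ and $\max_{k\le\nu}|b_{p,k}|\ge1/\Lambda$. Then:

1. $\sigma_q(T_p)\ge\Lambda^{-C_1}$.
2. If $0<\delta\le\Lambda^{-C_1}$ and $\sigma_{q+1}(T_p)\le\delta$, then some $h\in\mathcal H(\Lambda^{C_1}\delta)$ satisfies $|\operatorname{rem}(T_p\xi,h)|\le\Lambda^{C_1}\delta|\xi|$ for all $\xi$.

*Proof.* We drop the subscript $p$ and number rows from $0$. Suppose that $\sigma_j(T)\le\delta\le1$, where $1\le j\le L$. Every $j\times j$ minor of $T$ then has absolute value at most $C\delta$.

Let $\psi$ be an entry of $b$, and let $k\le L-j$. Take rows $k,\dots,k+j-1$ of the columns $\psi,s\psi,\dots,s^{j-1}\psi$. This submatrix has $\psi_k$ on its diagonal, and only earlier coefficients or zeros above it. Hence $|b_k|^j\le C\delta+C\max_{l<k}|b_l|$. Induction on $k$ gives
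$$|b_k|\le C\delta^c,\qquad 0\le k\le L-j. \tag{9}$$
The choice $j=q$ proves statement 1.

For statement 2, take $h=1$ if $\nu=0$. Otherwise, (9) with $j=q+1$ bounds $\eta:=\max_{k<\nu}|b_k|$ by $C\delta^c$. By enlarging $C_1$, we can make $\eta$ smaller than any prescribed power of $1/\Lambda$. In particular, some entry $\psi$ of $b$ has $|\psi_\nu|\ge1/\Lambda$.

Let $T_0$ be the first $\nu$ rows of $T$, and $T_1$ the last $q$ rows. Let $\Psi_0,\Psi_1$ be their restrictions to the columns $\psi,\dots,s^{q-1}\psi$. Then $|\Psi_0|\le\eta$ and
$$|\det\Psi_1|\ge\Lambda^{-q}-C\eta\ge\Lambda^{-q}/2.$$
Each nonzero entry of $T_0-\Psi_0\Psi_1^{-1}T_1$ is, up to sign, a minor of $T$ of order $q+1$ divided by $\det\Psi_1$. Therefore
$$T_1\xi=0\quad\Longrightarrow\quad|T\xi|\le C\Lambda^q\delta|\xi|. \tag{10}$$

Solve $T_1\xi^*=(1,0,\dots,0)^T$ using only the chosen columns. Then $|\xi^*|\le C\Lambda^q$, and $h:=T\xi^*$ is monic of degree $\nu$. Its other coefficients are bounded by $C\eta\Lambda^q\le1$.

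Now let $y$ have degree at most $L$, with $y\equiv b\xi\pmod{s^L}$. Divide to get $y=hg+\operatorname{rem}(y,h)$, where $|g|\le C|y|$. The remainder equals $T\xi'$ for $\xi'=\operatorname{rem}(\xi-\xi^*g,s^L)$. Its degree is less than $\nu$, so $T_1\xi'=0$. By (10),
$$|\operatorname{rem}(y,h)|\le C\Lambda^{2q}\delta(|\xi|+|y|).$$
The choice $y=s^L$, $\xi=0$ shows that $h\in\mathcal H(C\Lambda^{2q}\delta)$. The choice $y=T\xi$ gives the remaining claim. ∎

## V. Probability of nearly invalid data

Both bounds come from measuring the set of pairs $(p,\boldsymbol\zeta)$ for which $p^TD$ is small. We will use the identity $\alpha=Nq+w-\gamma-(d-1)$.

**Proposition 2 (Upper bound).** If $N>w-\gamma$, then $\mathbb P[\sigma(D)\le\varepsilon]\le C\varepsilon^\alpha\ell(\varepsilon)$ for $0<\varepsilon\le1$.

*Proof.* It suffices to show that, for all $R\ge2$,
$$V_R:=\operatorname{vol}\{\boldsymbol\zeta:|\boldsymbol\zeta|\le R,\ \sigma(D)\le\varepsilon\}\le R^C\varepsilon^\alpha\ell(\varepsilon). \tag{11}$$
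Indeed, the Gaussian density is at most $Ce^{-cR^2}$ on $\{|\boldsymbol\zeta|\ge R-2\}$, and we can sum over integers $R$. We may also assume that $\varepsilon\le R^{-C_2}$ for a large fixed $C_2$, since otherwise (11) follows from $V_R\le(2R)^{mLN}$.

For $1/2\le\|p\|\le2$, define
$$\chi(p)=\operatorname{vol}\{\zeta\in\mathbb R^{mL}:|\zeta|\le R,\ |y_p(\zeta)|\le2\varepsilon\},$$
and let $\chi(p)=0$ for other $p$. Suppose that $|\boldsymbol\zeta|\le R$ and $\|p_*^TD\|\le\varepsilon$ for a unit vector $p_*$. Since $\|D\|\le CR$, we have $\|p^TD\|\le2\varepsilon$ on a cylinder of radius $c\varepsilon/R$ around the segment from $p_*/2$ to $p_*$. Fubini's theorem gives
$$V_R\le C(R/\varepsilon)^{d-1}\int\chi(p)^N\,dp. \tag{12}$$

If $\chi(p)>0$, then (5) implies (6). By Lemma 1, we may apply Lemma 4 with $\Lambda=R^C$. Statement 1 and the singular value decomposition of $T_p$ yield
$$\chi(p)\le R^C\varepsilon^q\min\{1,\varepsilon/\sigma_{q+1}(T_p)\}. \tag{13}$$

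We claim that, for every $\delta\ge\varepsilon$,
$$\operatorname{vol}\{p:\chi(p)>0,\ \sigma_{q+1}(T_p)\le\delta\}\le R^C\delta^{w-\gamma}\ell(\varepsilon). \tag{14}$$
Fix a large constant $C_3$. If $R^{C_3}\delta>\tau_0$, the claim is trivial because $w-\gamma\ge0$. Otherwise, take $p$ in this set and $h$ from statement 2 of Lemma 4. The entries of $b_p$ are columns of $T_p$. Moreover, $f_p$ lies within $2\varepsilon\le2\delta$ of $-T_p\zeta$ for some $|\zeta|\le R$. Hence $p\in\mathcal P(R^{C_3}\delta)$, and Lemma 3 gives (14).

Splitting the integral according to the dyadic size of $\sigma_{q+1}(T_p)/\varepsilon$, we obtain from (13) and (14)
$$\int\chi^N\,dp\le R^C\varepsilon^{Nq}\ell(\varepsilon)\sum_{j\ge0}2^{-jN}(2^j\varepsilon)^{w-\gamma}\le R^C\varepsilon^{Nq+w-\gamma}\ell(\varepsilon).$$
Together with (12), this proves (11). ∎

A count of pairs could overestimate the probability, since one data matrix may be small in several directions. For the lower bound, we exclude this by working near a data matrix of rank exactly $d-1$.

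**Proposition 3 (Lower bound).** If $N\ge d-1$, then $\mathbb P[\sigma(D)\le\varepsilon]\ge c\varepsilon^\alpha\ell(\varepsilon)$ for all small $\varepsilon>0$.

*Proof. Step 1: a base point.* Choose a unit vector $p_0\perp\mathcal W_\nu$ with $b_{p_0,\nu}\ne0$, and let $\mathcal Z=\{\zeta:y_{p_0}(\zeta)=0\}$. The first $\nu$ coefficients of $y_{p_0}$ vanish identically. For $0\le j<q$, the coefficient of $s^{\nu+j}$ is $b_{p_0,\nu}\zeta(j)$ plus an affine function of the earlier excitations. Thus $\zeta(q),\dots,\zeta(L-1)$ are free on $\mathcal Z$. Also, every $\zeta(0)$ in the hyperplane $f_{p_0,\nu}+b_{p_0,\nu}\zeta(0)=0$ extends to a point of $\mathcal Z$.

Suppose that $y_p$ vanishes on $\mathcal Z$. If $\nu\ge1$, varying $\zeta(q)$ gives $b_{p,k}=0$ for $k<\nu$, and then $f_{p,k}=0$ for $k<\nu$. Next, the affine function $f_{p,\nu}+b_{p,\nu}\zeta(0)$ vanishes on the above hyperplane. Hence $\tilde p=p-\lambda p_0$ is orthogonal to $\mathcal W_{\nu+1}$ for some $\lambda$.

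If $\tilde p\perp\mathcal W_t$ with $\nu<t<L$, then $b_{\tilde p,t}=0$ by Definition 1. Since $y_{\tilde p}$ vanishes on $\mathcal Z$, also $f_{\tilde p,t}=0$. Induction gives $\tilde p\perp\mathcal W_L$, so $p=\lambda p_0$.

It follows that the samples generated by $\mathcal Z$ span $p_0^\perp$. Since $N\ge d-1$, there are $\zeta_1^*,\dots,\zeta_N^*\in\mathcal Z$ whose data matrix has rank $d-1$. Choose balls $\mathcal B_i$ centered at $\zeta_i^*$ such that $\sigma_{d-1}(D)\ge c$ on $\mathcal B=\prod_i\mathcal B_i$. For $\boldsymbol\zeta\in\mathcal B$,
$$\operatorname{vol}\{p:\|p\|\le2,\ \|p^TD\|\le\varepsilon\}\le C\varepsilon^{d-1}. \tag{15}$$

*Step 2: a family of directions.* Let $p_j=(A_K^T)^jp_0$ for $1\le j\le\nu$. The coefficient $b_{p_j,k}$ is zero for $k<\nu-j$ and nonzero for $k=\nu-j$. Hence the $p_j$ are linearly independent modulo $\mathcal W_\nu^\perp$. Choose a complement $\mathcal Y$ of $\mathcal W_\nu^\perp\oplus\operatorname{span}\{p_1,\dots,p_\nu\}$. Its dimension is $w-\nu$.

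For $h=s^\nu+h_1s^{\nu-1}+\dots+h_\nu$, $p'\in\mathcal W_\nu^\perp$ and $p''\in\mathcal Y$, set
$$p=(I+h_1A_K+\dots+h_\nu A_K^\nu)^Tp'+p''.$$
By the choice of $\mathcal Y$, this is a local diffeomorphism at $(s^\nu,p_0,0)$. Let $\mathcal G(\tau)$ be the image of the set where $h\in\mathcal H(\tau)$, $\|p'-p_0\|\le r_0$ and $\|p''\|\le\tau$, with $r_0$ small and fixed. For small $\tau$, its elements have norm between $1/2$ and $2$. Lemma 3 gives
$$\operatorname{vol}\mathcal G(\tau)\ge c\tau^{w-\gamma}\ell(\tau). \tag{16}$$

*Step 3: excitations for each direction.* Let $p\in\mathcal G(\tau)$, choose $g$ with $(h,g)\in\mathcal F(\tau)$, and put $\hat p=(A_K^T)^\nu p'$. With $h_0=1$, the coefficient of $s^k$ in $[f_{p-p''}\ \ b_{p-p''}]$ is
$$\sum_{j=0}^\nu h_j\,p'^TA_K^{k+j}[\bar z\ \ E].$$
The terms with $k+j<\nu$ vanish, and the rest form the coefficient of $s^k$ in $h[f_{\hat p}\ \ b_{\hat p}]$. Therefore
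$$y_p(\zeta)\equiv h\,y_{\hat p}(\zeta)+y_{p''}(\zeta)\pmod{s^L}. \tag{17}$$

The affine map $\zeta\mapsto\operatorname{rem}(y_{\hat p}(\zeta),g)\in\mathbb R^q$ depends continuously on $(p',g)$. At $(p_0,s^q)$, its components are the last $q$ coefficients of $y_{p_0}$, so it is surjective and vanishes at $\zeta_i^*$. For small $r_0$ and $\tau$, it remains surjective and has a zero in the ball with the same center as $\mathcal B_i$ and half the radius. Consequently,
$$\operatorname{vol}\{\zeta\in\mathcal B_i:|\operatorname{rem}(y_{\hat p}(\zeta),g)|\le\tau\}\ge c\tau^q. \tag{18}$$
For $\zeta$ in this set, write $y_{\hat p}(\zeta)=gQ+r$ with $|Q|\le C$ and $|r|\le\tau$. Then $hy_{\hat p}\equiv(hg-s^L)Q+hr\pmod{s^L}$, and (17) gives $|y_p(\zeta)|\le C\tau$.

*Step 4: counting.* Take $\tau$ to be a small fixed multiple of $\varepsilon$. By (16) and (18), the pairs $(p,\boldsymbol\zeta)\in\mathcal G(\tau)\times\mathcal B$ with $\|p^TD\|\le\varepsilon/2$ have volume at least $c\varepsilon^{Nq+w-\gamma}\ell(\varepsilon)$. Each such pair has $\sigma(D)\le\varepsilon$. By (15) and Fubini's theorem,
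$$\operatorname{vol}\{\boldsymbol\zeta\in\mathcal B:\sigma(D)\le\varepsilon\}\ge c\varepsilon^\alpha\ell(\varepsilon).$$
The Gaussian density is bounded below on $\mathcal B$, and the claim follows. ∎

We can now answer Problem 1 for $N\ge n+m-1$.

**Theorem 1.** Suppose that Assumption 1 holds and $N\ge n+m-1$. Then the output of Algorithm 1 satisfies, for all small $\varepsilon>0$,
$$\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]\asymp\varepsilon^\alpha\log^\theta(1/\varepsilon),$$
with $\alpha$ and $\theta$ as in Definition 2. Moreover, for $r>0$, the moment $\mathbb E[\lambda_{\min}(S)^{-r}]$ is finite if and only if $2r<\alpha$.

*Proof.* If $\nu\ge1$, then $\gamma>0$ and $w\le d-1$, so $N>w-\gamma$. If $\nu=0$, then $w-\gamma=0<N$. Thus Propositions 2 and 3 both apply, and we use them with $\sqrt N\varepsilon$ in place of $\varepsilon$. The second claim follows from
$$\mathbb E[\lambda_{\min}(S)^{-r}]=2r\int_0^\infty\varepsilon^{-2r-1}\,\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]\,d\varepsilon.\qquad∎$$

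## VI. Consequences for exploration and design

To isolate the effect of dependence, suppose that each of the $NL$ samples $v(k;i)$ is generated by (3) from its own independent excitation. Let $\tilde S$ be the resulting data matrix. Every sample keeps its distribution, and $\mathbb E\tilde S=\mathbb ES$.

**Theorem 2.** Suppose that Assumption 1 holds and $N\ge n+m$. Then, for all small $\varepsilon>0$,
$$\mathbb P[\lambda_{\min}(\tilde S)\le\varepsilon^2]\asymp\varepsilon^{\alpha+\gamma},\qquad \frac{\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]}{\mathbb P[\lambda_{\min}(\tilde S)\le\varepsilon^2]}\asymp\varepsilon^{-\gamma}\log^\theta(1/\varepsilon).$$

*Proof.* For the upper bound, make the same reductions as in Proposition 2. Inequality (12) holds with $\chi=\prod_{k<L}\chi_k$, where
$$\chi_k(p)=\operatorname{vol}\{\zeta:|\zeta|\le R,\ |p^Tv(k)|\le2\varepsilon\}\le R^C\min\Big\{1,\ \varepsilon\big/\max_{l\le k}|b_{p,l}|\Big\}.$$
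If $\chi(p)>0$, then (6) holds. Let $\eta(p)=\max_{k<\nu}|b_{p,k}|$, with $\eta=0$ if $\nu=0$. Lemma 1 bounds each of the last $q$ factors by $R^C\varepsilon$, so
$$\chi(p)\le R^C\varepsilon^q\min\{1,\varepsilon/\eta(p)\}.$$
If also $\eta(p)\le\delta$ with $\delta\ge\varepsilon$, then (6) places $p$ within $CR\delta$ of $\mathcal W_\nu^\perp$. These $p$ have volume at most $R^C\delta^w$. Since $N>w$, the dyadic sum converges and gives the exponent $Nq+w-(d-1)=\alpha+\gamma$.

For the lower bound, center the excitation of each sample $v(k;i)$ at the point $\zeta_i^*$ of Proposition 3. This reproduces the same data matrix of rank $d-1$, so (15) holds on a product of small balls. Take $p=p'+p''$, with $p'\in\mathcal W_\nu^\perp$ near $p_0$, $p''\in\mathcal W_\nu$ and $\|p''\|\le\tau$. These $p$ have volume at least $c\tau^w$.

For $k<\nu$, we have $|p^Tv(k;i)|\le C\tau$ throughout the ball. For $k\ge\nu$, the function $p_0^Tv(k;i)$ is affine, nonconstant and zero at the center. Hence $|p^Tv(k;i)|\le\tau$ on a subset of volume at least $c\tau$. Counting as in Step 4 gives $c\varepsilon^{Nq+w-(d-1)}$. The ratio follows from Theorem 1. ∎

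The loss $\gamma$ does not depend on $N$. Nor does it disappear for long episodes: once $q+1\ge\phi(\nu)$, equation (4) gives
$$\gamma=\nu-\frac{\nu(\nu+1)}{2(q+1)},$$
which tends to $\nu$ as $L\to\infty$.

The following table evaluates Theorem 1 for controllable single-input systems with $N\ge n$.

| Restart state | Episode length | $\nu$ | $\mu$ | $\gamma$ | Order of $\mathbb P[\lambda_{\min}(S)\le\varepsilon^2]$ |
|---|---|---|---|---|---|
| $z=0$ | $L=n+1$ | $n$ | $1$ | $n/(n+1)$ | $\varepsilon^{N-n/(n+1)}$ |
| $z=B$ | $L=n+1$ | $0$ | $n+1$ | $0$ | $\varepsilon^{(n+1)N-n}$ |
| $z=0$, with $n=2$ | $L=4$ | $2$ | $1$ | $1$ | $\varepsilon^{2N-1}\log(1/\varepsilon)$ |

The first two rows have the episode length of [1, Theorem 1]. Changing only the restart state multiplies the exponent by $n+1$. The logarithm in the third row reflects the identity $\phi(2)+\phi(2)=\phi(3)$.

Theorem 1 also governs the size of the solutions to the data-driven LMI for linear quadratic regulation in [1, Proposition 4]:
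$$\begin{bmatrix}-SPS+I&[G\ \ X]^T\\ [G\ \ X]&H^TPH-G-G^T\end{bmatrix}\prec0. \tag{19}$$

**Proposition 4 (Size of LMI solutions).** In the setting of Theorem 1, let $(A,B)$ be stabilizable. Let $\Pi$ be the infimum of $\|P\|$ over all solutions $(P,G,X)$ of (19) with $P$ symmetric, and let $\Pi=\infty$ if there is none. For $r>0$, $\mathbb E[\Pi^r]$ is finite if and only if $4r<\alpha$.

*Proof.* The first diagonal block forces $S\succ0$ and $P\succ S^{-2}$, so $\Pi\ge\lambda_{\min}(S)^{-2}$. Since $H=S[A\ \ B]^T$, the data and $P$ enter (19) only through $\tilde P=SPS$. By [1, Proposition 2], stabilizability makes the strict LMI in $(\tilde P,G,X)$ feasible when the term $I$ is omitted. Scaling such a solution gives a deterministic solution with that term included. The choice $P=S^{-1}\tilde PS^{-1}$ then yields $\Pi\le C\lambda_{\min}(S)^{-2}$. Now apply Theorem 1. ∎

Lastly, the number of restarts required in Theorem 1 cannot be reduced in general.

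**Proposition 5 (Sharpness).** For every $d\ge4$, there is a controllable system with $n+m=d$ and an experiment with $N=d-2$ such that the data are almost surely valid but (1) fails.

*Proof.* Take $n=1$, $m=d-1$, $A=0$, $B=[1\ 0\ \cdots\ 0]$, $K=0$, $z=0$, $U=I$ and $L=2$. Since $2N\ge d$, Proposition 1 gives validity. Here $\nu=q=\mu=1$ and $\gamma=1/2$, so (1) would give the order $\varepsilon^{N-1/2}$.

The last row of $D$ is a standard Gaussian vector in $\mathbb R^{2N}$, independent of the other $d-1$ rows. Its distance to their span is an upper bound on $\sigma(D)$. This distance is at most $\varepsilon$ with probability at least $c\varepsilon^{2N-d+1}=c\varepsilon^{N-1}$, which contradicts (1). ∎

## VII. Conclusion

For data collection with restarting, we found the exact order of the probability of nearly invalid data, provided that valid data are possible and at least $n+m-1$ episodes are used. When the excitation delay is positive, dependence within an episode lowers the exponent by an amount that further restarts do not remove. The formula also gives the moment thresholds for the inverse data matrix and for the solutions of the design LMI. The tail for fewer episodes, including a single trajectory, is not settled here. Proposition 5 shows that it requires a different formula in general.
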